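# A volume test for second-order improvement of maximum likelihood in regular exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract** A penalty with an oracle tuning parameter can lower the Kullback–Leibler risk of the maximum likelihood estimator at order $n^{-2}$. We determine when some smooth penalty and tuning rule can do so at all parameter values at once. In every correctly specified regular exponential family, this is possible if and only if an explicit series converges. Its terms are $t/W(t)$, where $W(t)$ is the volume of a Kullback–Leibler ball of radius $t$, and the radii are determined by the shapes of the balls. The same test decides whether an estimator with a smooth convex penalty that attains its minimum can be improved at second order. This extension needs a boundary condition, which penalized spline Bernoulli and Poisson regressions satisfy. If the standardized skewness is bounded, as it is in log-concave families, the test also decides exact admissibility of the maximum likelihood estimator for every sufficiently large sample size.

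**Keywords** Admissibility · Exponential family · Kullback–Leibler information · Linearized Monge–Ampère operator · Maximum penalized likelihood · Stein phenomenon · Tuning parameter

## 1 Introduction

A penalty is added to a log-likelihood in the hope of doing better than the maximum likelihood estimator (MLE). Ueki and Fueda (2010) showed that the maximum penalized likelihood estimator (MPLE) with tuning parameter $\lambda$ gains $n^{-2}(b\lambda-a\lambda^2/2)+o(n^{-2})$ in Kullback–Leibler risk. They proposed a plug-in estimator of the optimal value $b/a$. They also showed that the generalized information criterion (GIC; Konishi and Kitagawa 1996) and cross-validation (CV; Stone 1974) estimate the same value. However, $b/a$ depends on the true parameter, and estimating it changes the risk at the same order $n^{-2}$. This leaves open whether any penalty, with any tuning rule, improves on the MLE throughout the model.

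For a normal mean, improvement is possible exactly when the dimension $p$ is at least three (Stein 1956). Other exponential families have been studied mainly through independent coordinates (Hudson 1978; Berger 1980; Ghosh and Yang 1988), or through sufficient conditions for admissibility under quadratic loss (Karlin 1958; Brown and Hwang 1982). Brown (1971, 1979) related admissibility to recurrence of a diffusion. For Kullback–Leibler loss, Hartigan (1998) and Eguchi and Yanagimoto (2008) expressed second-order improvement through differential inequalities, and Komaki (2006) did so for prediction.

These reductions leave a global problem for an elliptic operator. The usual volume tests for it work in one direction only, unless curvature bounds or doubling and Poincaré inequalities are available (Grigor'yan 1999; see Roshka 2026 for priors on a normal mean). In an exponential family the operator is the linearized Monge–Ampère operator of Caffarelli and Gutiérrez (1997). Sharp estimates of its Green function are known under a doubling condition (Le 2016), which exponential families need not satisfy.

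We solve the global problem without such conditions. The answer is a series computed from the sublevel sets of the cumulant function, and no derivatives enter it. To our knowledge, no explicit necessary and sufficient test was known in this generality, either for the statistical problem or for the operator. One consequence is that second-order improvability of the MLE passes to every regular family with a smaller cumulant function. In particular, it holds in every sub-Gaussian family with $p\ge3$, whether discrete or continuous, and whatever the dependence between coordinates.

Section 2 defines the second-order gain. Section 3 states the test, bounds the attainable gain and gives examples. Section 4 treats the exact risk under bounded skewness. Section 5 applies the test to penalized splines. Proofs are in the Appendix.

## 2 Maximum penalized likelihood estimator and its gain

Let $X_1,\dots,X_n$ be i.i.d. with density $\exp\{\theta^Tx-\psi(\theta)\}$ with respect to a measure $\nu$ on $\mathbb R^p$. Throughout, the family is *regular*: $\nu$ is not concentrated on a hyperplane, and $\Theta=\{\psi<\infty\}$ is open and nonempty. Put $\mu=\nabla\psi$ and $J=\nabla^2\psi$. Then $\mu$ is a diffeomorphism of $\Theta$ onto the interior $M$ of the convex support of $\nu$ (Barndorff-Nielsen 1978). The loss is

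$$\mathrm{KL}(\theta,\delta)=\psi(\delta)-\psi(\theta)-\mu(\theta)^T(\delta-\theta).$$

When $\bar X\in M$, the MLE $\hat\theta$ solves $\mu(\hat\theta)=\bar X$, and

$$\mathrm{KL}(\theta,\delta)-\mathrm{KL}(\theta,\hat\theta)=\mathrm{KL}(\hat\theta,\delta)+\{\bar X-\mu(\theta)\}^T(\delta-\hat\theta).\tag{1}$$

For a smooth penalty $k$, the MPLE $\hat\theta_k$ is the local maximizer of $n\{\theta^T\bar X-\psi(\theta)\}-k(\theta)$ near $\hat\theta$. A fixed tuning parameter is absorbed into $k$. With $q=J^{-1}\nabla k$, the implicit function theorem gives $\hat\theta_k=\hat\theta-q(\hat\theta)/n+O(n^{-2})$, locally uniformly in $\hat\theta$.

More generally, let $\delta=\hat\theta-u(\hat\theta)/n+O(n^{-2})$ for a $C^1$ vector field $u$, and let $\mathcal N$ be a compact neighborhood of $\theta$. Expand both terms of (1), using that $\bar X$ has covariance $J/n$ and leaves $\mu(\mathcal N)$ with exponentially small probability. This gives

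$$n^2E_\theta\{\mathrm{KL}(\theta,\hat\theta)-\mathrm{KL}(\theta,\delta);\ \bar X\in\mu(\mathcal N)\}\longrightarrow \operatorname{div}u-\tfrac12u^TJu.\tag{2}$$

The truncation is needed in general, since the MLE may fail to exist.

For $u=\lambda q$ with constant $\lambda$, (2) is the expansion of Ueki and Fueda, with $a=q^TJq$ and $b=\operatorname{div}q$. A plug-in rule $\lambda(\hat\theta)$ adds the term $q^T\nabla\lambda$.

By (2), the gain of a competitor $\hat\theta_k-F(\hat\theta)/n+O(n^{-2})$ over $\hat\theta_k$ is

$$\Gamma_F=e^{k}\operatorname{div}(e^{-k}F)-\tfrac12F^TJF.\tag{3}$$

We call $\hat\theta_k$ *improvable* if $\Gamma_F\ge0$ on $\Theta$ and $\Gamma_F\not\equiv0$ for some $C^1$ field $F$. The competitors include every smooth penalty combined with every smooth plug-in rule. The case $k\equiv0$ concerns the MLE.

## 3 Volume test

From now on, $k$ is smooth and convex on $\Theta$ and attains its minimum. Move a minimizer to the origin and center $X$ there, so that

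$$k\ge0,\qquad k(0)=\psi(0)=0,\qquad \mu(0)=0.$$

Then $\psi(\theta)=\mathrm{KL}(0,\theta)$. For $t>0$, define

$$K_t=\{\theta:\psi(\theta)\le t,\ k(\theta)\le1\},\qquad W(t)=\operatorname{vol}K_t,\qquad U_t=K_t-K_t,$$

where vol is Lebesgue measure. The sets $K_t$ are compact convex neighborhoods of the origin. They increase with $t$, while $K_t/t$ decreases.

Starting from $t_0=t$, record the radii at which $U_s/s$ has shrunk by half in every direction:

$$t_{j+1}=\inf\Big\{s>t_j:\ \frac{U_s}{s}\subset\frac12\,\frac{U_{t_j}}{t_j}\Big\},\qquad S(t)=\sum_{j:\,t_j<\infty}\frac{t_j}{W(t_j)}.\tag{4}$$

Here $\inf\emptyset=\infty$, and $t_{j+1}\ge2t_j$. By compactness, the sequence stops exactly when $\bigcap_sK_s/s\ne\{0\}$. This means that, for some $v\ne0$, $k$ vanishes on the ray through $v$ and $v^Tx$ is bounded above on the support of $\nu$.

One direction of the test uses the following condition, which always holds for the MLE.

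**Condition C** At least one of the following holds:

- (C1) $k\equiv0$;
- (C2) $M=\mathbb R^p$;
- (C3) the Riemannian metric $J$ on $\Theta$ is complete;
- (C4) $\Theta=\mathbb R^p$, $k$ is a quadratic form, and $\|J(\theta)^{-1}\|\le Ae^{A|\theta|}$ for some $A$.

**Theorem 1** *Consider a regular exponential family and a smooth convex penalty $k$ that attains its minimum. Fix any $t>0$.*

*(a) If $S(t)<\infty$, there is a smooth function $k_1$ such that, for every $0<\lambda\le2$, the MPLE with penalty $k+\lambda k_1$ has strictly positive gain over $\hat\theta_k$ at every $\theta$.*

*(b) If $S(t)=\infty$ and Condition C holds, then $\Gamma_F\ge0$ on $\Theta$ implies $F\equiv0$.*

*In particular, in every regular exponential family, the MLE is improvable if and only if $S(t)<\infty$ for $k\equiv0$.*

Thus, under Condition C, convergence of the series depends neither on $t$ nor on the choice of origin. Whenever improvement is possible, a fixed penalty achieves it without tuning.

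Condition C cannot be dropped. In the Bernoulli model with $k=\frac12\log\cosh\theta$, the function $W$ is bounded and $S=\infty$. Yet $h(\theta)=\int_{-\infty}^\theta Je^k$ is finite, and $F=-e^k/h$ has $\Gamma_F=JF^2/2>0$.

The series also measures the attainable gain. Put

$$w_t(\theta)=t^{-1}\max_{v\in U_t}v^T\mu(\theta).$$

This is a norm of the mean parameter, and $w_{t_{j+1}}\le w_{t_j}/2$.

**Theorem 2** *In the setting of Theorem 1, there are constants $c_p,C_p>0$, depending only on $p$, with the following properties for every $t>0$.*

*(a) Some smooth additional penalty has $\Gamma_F\ge0$ on $\Theta$ and*

$$\int_{\{w_t\le8(p+1)\}}\Gamma_F\,e^{-k}\,d\theta\ \ge\ \frac{c_p}{S(t)}.$$

*(b) Under Condition C, every $C^1$ field with $\Gamma_F\ge0$ on $\Theta$ satisfies*

$$\int_{\{w_t\le1/4\}}\big(\Gamma_F+\tfrac14F^TJF\big)e^{-k}\,d\theta\ \le\ \frac{C_p}{S(t)}.$$

The series can often be replaced by an integral.

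**Corollary 1** *In the setting of Theorem 1, $\hat\theta_k$ is improvable if $\int_1^\infty dt/W(t)<\infty$. The converse holds if, for some $A>1$,*

$$\psi(A\theta)\ge2A\,\psi(\theta)\quad\text{whenever }\psi(\theta)\ge1.\tag{5}$$

The next comparison requires no relation between the two Fisher informations.

**Corollary 2** *Let $\psi_1$ and $\psi_2$ be the centered cumulant functions of two regular families on $\mathbb R^p$. Suppose that $\psi_1(\theta)\le A\{1+\psi_2(A\theta)\}$ for some $A>0$ and all $\theta$. If the MLE is improvable in the second family, it is improvable in the first.*

Comparison with the normal family shows that the MLE is improvable whenever $p\ge3$ and $\psi(\theta)\le A(1+|\theta|^2)$. It is not improvable when $p\le2$ and $\psi(\theta)\ge|\theta|^2/A-A$.

### 3.1 Examples of the test

In these examples $k\equiv0$.

*Example 1* Let $\nu$ have density proportional to $\exp(-\sum_i|x_i|^{\beta_i})$, with $\beta_i\ge1$. The $i$th cumulant function has order $|\theta_i|^{\beta_i/(\beta_i-1)}$ at infinity, or has bounded domain if $\beta_i=1$. Hence (5) holds and $W(t)\asymp t^{\sum_i(1-1/\beta_i)}$. The MLE is improvable if and only if

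$$\sum_{i=1}^p\Big(1-\frac1{\beta_i}\Big)>1.$$

For a common exponent $4$, $2$ or $3/2$, the least such dimension is $2$, $3$ or $4$, respectively. For the exponent $1$ there is none.

*Example 2* Take $r$ normal coordinates and $m$ Skellam coordinates, all independent. The latter have cumulant function $\cosh\theta-1$. Then (5) holds and $W(t)\asymp t^{r/2}(\log t)^m$. The MLE is improvable exactly when $r\ge3$, or when $r=2$ and $m\ge2$.

*Example 3* Take two Skellam coordinates and one independent coordinate with base density proportional to $\exp(-\cosh x)$. Its cumulant function has order $|\theta|\log|\theta|$, so $K_t$ has width of order $t/\log t$ in that coordinate, and $W(t)\asymp t\log t$. By (4), $\log t_j\ge c2^j$ for large $j$. Hence $S<\infty$ and the MLE is improvable.

Example 2 with $r=2$ and $m=1$ has the same dimension and volume growth, but the opposite answer. Thus the order of growth of $W$ alone cannot decide the question, and the choice of radii in (4) matters.

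## 4 Behavior of the exact risk

Second-order comparisons are pointwise in $\theta$. To pass to the exact risk, we assume *bounded skewness*: for some $\kappa\ge2$,

$$\big|E_\theta\{v^T(X-\mu)\}^3\big|\le\kappa\,(v^TJv)^{3/2}\quad\text{for all }\theta\text{ and }v.\tag{6}$$

A centered log-concave variable satisfies $EZ^3\le2(EZ^2)^{3/2}$ (Bubeck and Eldan 2015, Lemma 2). Therefore (6) holds whenever $\nu$ has a log-concave density. It also holds for the Skellam family and is preserved under products, so it covers Examples 1–3.

**Theorem 3** *Suppose that a regular exponential family satisfies (6), and compute $S=S(1)$ with $k\equiv0$. There is $n_0=n_0(p,\kappa)$ such that, for every $n\ge n_0$, the MLE exists almost surely and the following hold.*

*(a) If $S<\infty$, some estimator has strictly smaller Kullback–Leibler risk than the MLE at every $\theta$.*

*(b) If $S=\infty$, every estimator whose risk nowhere exceeds that of the MLE equals the MLE almost surely.*

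Part (b) covers all penalties and all selectors, including GIC, CV and randomized rules. The estimator in (a) is an additive correction of the MLE, and we do not claim that it is an MPLE with a fixed penalty.

## 5 Penalized spline regressions

Ueki and Fueda (2010) applied their method to canonical Bernoulli and Poisson regressions with penalty $k=\lambda\theta^TD\theta/2$, where $D$ is positive semidefinite. Fix $\lambda>0$ and a design $z_1,\dots,z_N$ spanning $\mathbb R^p$, and replicate it $n$ times. Condition (C4) holds in both models, so Theorem 1 decides improvability.

*Example 4* (Bernoulli regression) The support is bounded. If $D$ is singular, the sequence (4) stops. Otherwise the sets $K_t$ are uniformly bounded and $S=\infty$. Hence the MPLE is improvable if and only if $D$ is singular.

*Example 5* (Poisson regression) The MPLE is improvable if and only if some $v\ne0$ satisfies $Dv=0$ and $z_\alpha^Tv\le0$ for all $\alpha$. If such a $v$ exists, the sequence stops. Otherwise $\max_\alpha z_\alpha^Tv\ge c|v|$ on $\ker D$. Then $K_t$ has diameter $O(\log t)$, and $S=\infty$.

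In particular, both fits are improvable whenever the intercept is unpenalized, and the additional penalty is then explicit. If $Dv=0$, $v\ne0$, and $\ell=c-v^T\mu$ is positive on $\Theta$, then $k_1=-\log\ell$ gives $F=v/\ell$ and $\Gamma_F=v^TJv/(2\ell^2)>0$. For Poisson regression one may take $k_1=-\log\sum_\alpha\exp(z_\alpha^T\theta)$.

## 6 Concluding remarks

In the mean parameter, $\operatorname{div}(J^{-1}\nabla\,\cdot\,)$ equals $\sum_{i,j}J_{ij}\,\partial^2/\partial\mu_i\partial\mu_j$. Up to a positive factor, this is the linearized Monge–Ampère operator of the Legendre transform of $\psi$. Lemmas 1 and 2 below use no probabilistic property of $\psi$. They show that this operator is recurrent if and only if $S=\infty$, for every smooth $\psi$ with positive definite Hessian and compact sublevel sets in an open convex domain.

Our results assume a correctly specified model. The penalty in Theorem 1 is obtained from linear elliptic equations and need not be convex or have a closed form. We have not determined the smallest possible $n_0$ in Theorem 3.

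## Appendix A: Proofs

### Notation

Write $|v|_\theta^2=v^TJ(\theta)v$ and $|y|_{\theta,*}^2=y^TJ(\theta)^{-1}y$. Let $\|\cdot\|_t$ be the norm with unit ball $U_t$, and put

$$\mathcal E(h)=\int|\nabla h|_{\theta,*}^2\,e^{-k}\,d\theta.$$

A *test function* is a Lipschitz function with compact support in $\Theta$. The constants $c_p,C_p$ depend only on $p$. Under (6), the constants $c,C$ depend only on $p$ and $\kappa$. All may change from line to line.

### Preparations and useful results

For a test function $h$, (3) and integration by parts give

$$\int h^2\big(\Gamma_F+\tfrac12|F|_\theta^2\big)e^{-k}\,d\theta=-2\int h\,F^T\nabla h\,e^{-k}\,d\theta.$$

Since $2|hF^T\nabla h|\le h^2|F|_\theta^2/4+4|\nabla h|_{\theta,*}^2$, it follows that

$$\int h^2\big(\Gamma_F+\tfrac14|F|_\theta^2\big)e^{-k}\,d\theta\le4\mathcal E(h).\tag{7}$$

A convex body $K$ with centroid $o$ satisfies $-(K-o)\subset p(K-o)$ (Schneider 2014, Sect. 2.3). Hence

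$$o+\frac{K-K}{p+1}\subset K,\qquad W(t)\le\operatorname{vol}U_t\le(p+1)^pW(t).\tag{8}$$

The first two lemmas carry the main argument. They follow the classical methods of disjoint cutsets (Nash-Williams 1959) and finite-energy flows (Lyons 1983). The new step is to construct both from convexity alone.

**Lemma 1** *The function $h_t=\min\{1,(2-4w_t)_+\}$ satisfies $\mathcal E(h_t)\le C_pW(t)/t$. Under Condition C, there are test functions $0\le\zeta_R\le1$, tending pointwise to $1$, such that $\int_{\{w_t\le1/2\}}|\nabla\zeta_R|_{\theta,*}^2e^{-k}d\theta\to0$.*

**Lemma 2** *Let $K_s$, $s\ge t$, be any compact convex neighborhoods of $0$ such that $K_s$ increases, $K_s/s$ decreases, and $\psi\le s$ and $k\le1$ on $K_s$. Define $U_s$, $W$, $w_s$ and $S(t)$ from these sets. If $S(t)<\infty$, there is a convex body $B\subset K_t\cap\{w_t\le8(p+1)\}$ such that every test function satisfies*

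$$\Big(\frac1{\operatorname{vol}B}\int_Bh\,d\theta\Big)^2\le C_p\,S(t)\,\mathcal E(h).$$

The remaining preparations serve Theorem 3, so we assume (6) and $k\equiv0$. Let $d$ be the Riemannian distance of $J$. Condition (6) says that $\psi$ is self-concordant. It has the following standard consequences (Nesterov and Nemirovskii 1994, Theorem 2.1.1 and Appendix 1):

- $|\nabla^3\psi(\theta)[v,v,z]|\le\kappa|v|_\theta^2|z|_\theta$;
- if $|v|_\theta\le1/\kappa$, then $\theta+v\in\Theta$ and $J(\theta)/4\le J(\theta+v)\le4J(\theta)$.

Integrating the first along curves gives, with $d=d(\theta,\theta')$,

$$J(\theta')\le e^{\kappa d}J(\theta),\quad|\theta'-\theta|_\theta\le e^{\kappa d},\quad|\mu(\theta')-\mu(\theta)|_{\theta,*}\le e^{\kappa d},\quad\mathrm{KL}(\theta,\theta')\le e^{2\kappa d}.\tag{9}$$

The second, together with convexity, gives

$$\mathrm{KL}(\theta,\theta+v)\ge\frac{|v|_\theta^2}{8\kappa(1+|v|_\theta)},\qquad\mathrm{KL}(\theta,\theta+v)\le2|v|_\theta^2\ \text{ if }|v|_\theta\le1/\kappa.\tag{10}$$

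It also shows that $d(\theta,\theta')$ and $|\theta'-\theta|_\theta$ agree within a factor two whenever either is less than $1/(4\kappa)$.

Put $\rho=1/(100\kappa)$, and let $\{\theta_i\}$ be a maximal $\rho$-separated set for $d$. Call two distinct points of this set *neighbors* if their distance is at most $12\rho$. By Euclidean packing, each point has at most $C$ neighbors. Any two points are joined by a chain of at most $C\{1+d(\theta_i,\theta_j)\}$ neighbors. Consequently, for some $A_0=A_0(p,\kappa)$,

$$\sup_\theta\sum_i e^{-A_0d(\theta,\theta_i)}\le C.\tag{11}$$

For $x=\mu(\theta')$, put $I_\theta(x)=\mathrm{KL}(\theta',\theta)$. This is a convex function of $x$.

**Lemma 3** *Under (6), $d(\theta,\theta')\le1+2\kappa\,\mathrm{KL}(\theta',\theta)$. Moreover, there is $n_1=n_1(p,\kappa)$ such that, for $n\ge n_1$, the MLE exists almost surely, and every nonnegative, possibly randomized, statistic $H$ satisfies*

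$$\sup_\theta E_\theta\big\{He^{(n-n_1)I_\theta(\bar X)}\big\}\le C^n\sup_iE_{\theta_i}\{H;\ d(\hat\theta,\theta_i)\le\rho\}.$$

**Lemma 4** *Under (6), if $S<\infty$, there is a smooth field $F$ whose divergence $g$ satisfies*

$$g>0,\qquad|F|_\theta^2\le Cg(\theta),\qquad g(\theta')\le Ce^{Cd(\theta,\theta')}g(\theta).$$

The last lemma replaces Stein's identity. It was suggested by Whitney's (1957) simplicial forms and by the random simplices of Oja (1983). Let $f$ be a $C^1$ field on $M$, and let $Y_0,\dots,Y_p$ be i.i.d. in $M$ with mean $\mu$. Define $N$, $T$ and $V$ by

$$N^Tz=\det(z,Y_2-Y_1,\dots,Y_p-Y_1),\qquad T=NN^T\bar f,\qquad V=N^T(Y_1-Y_0).\tag{12}$$

Here $\bar f$ is the average of $f$ over the simplex with vertices $Y_1,\dots,Y_p$, with uniform barycentric weights. Let $\overline{\operatorname{div}f}$ be the corresponding average over the simplex with vertices $Y_0,\dots,Y_p$. The statistic $T$ is symmetric in $Y_1,\dots,Y_p$.

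**Lemma 5** *If $E\{(1+|Y_1|)|T|\}<\infty$, then*

$$E\{(Y_1-\mu)^TT\}=\frac{E\big(V^2\,\overline{\operatorname{div}f}\big)}{p(p+1)}.$$

### Proof of Theorems 1 and 2

*Parts (b).* Fix $l$ with $t_l<\infty$, and put

$$S_l=\sum_{j\le l}\frac{t_j}{W(t_j)},\qquad h=\frac1{S_l}\sum_{j\le l}\frac{t_j}{W(t_j)}\,h_{t_j}.$$

The sets $\{1/4<w_{t_j}<1/2\}$ are disjoint, because $w_{t_{j+1}}\le w_{t_j}/2$. Lemma 1 therefore gives $\mathcal E(h)\le C_p/S_l$. The function $h$ equals $1$ on $\{w_t\le1/4\}$ and vanishes outside $\{w_{t_l}\le1/2\}$.

Apply (7) to $\zeta_Rh$, with $\zeta_R$ chosen for the radius $t_l$. We have $\mathcal E(\zeta_Rh)\le2\mathcal E(h)+o(1)$. Fatou's lemma, followed by the supremum over $l$, proves Theorem 2(b).

If $S(t)=\infty$, then $S(t_j)=\infty$ for every $j$. Thus $F=0$ on each set $\{w_{t_j}\le1/4\}$. These sets exhaust $\Theta$, which proves Theorem 1(b).

*Parts (a).* If $S(t)=\infty$, Theorem 2(a) holds with $F=0$. Assume that $S(t)<\infty$, and let $\pi$ be a smooth probability density with compact support in $\Theta$. Combine Lemma 2 with the Poincaré inequality on a relatively compact convex domain containing $B$ and the support of $\pi$. This gives a finite $R_\pi$ such that

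$$\Big(\int h\pi\Big)^2\le R_\pi\,\mathcal E(h)$$

for all nonnegative test functions. If $\pi$ is supported in $B$ and $\pi\le2/\operatorname{vol}B$, we may take $R_\pi=C_pS(t)$.

Exhaust $\Theta$ by increasing, smooth, relatively compact domains containing the support of $\pi$. On the $m$th domain, solve

$$-\operatorname{div}(e^{-k}J^{-1}\nabla u_m)=\pi\tag{13}$$

with zero boundary values. By the maximum principle, the solutions are positive and increase with $m$. Since $\mathcal E(u_m)=\int u_m\pi$, we have $\int u_m\pi\le R_\pi$. Apply Harnack's inequality and interior regularity (Gilbarg and Trudinger 2001) to differences of the $u_m$. The limit $u_\pi$ is then a smooth positive solution of (13) on $\Theta$, with $\int u_\pi\pi\le R_\pi$.

For smooth $h>0$, put $k_1=-\log h$ and $F=\lambda J^{-1}\nabla k_1$. Then (3) becomes

$$\Gamma_F=-\lambda\,\frac{e^k\operatorname{div}(e^{-k}J^{-1}\nabla h)}{h}+\lambda\Big(1-\frac\lambda2\Big)|\nabla k_1|_{\theta,*}^2.\tag{14}$$

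Choose countably many $\pi_i$ whose positivity sets cover $\Theta$. Take $h=\sum_ic_iu_{\pi_i}$, with $c_i>0$ so small that the sum converges locally with all derivatives. Then (14) is positive for $0<\lambda\le2$. This proves Theorem 1(a).

For Theorem 2(a), take $\pi$ supported in $B$ as above, $h=u_\pi+R_\pi$ and $\lambda=2$. By Jensen's inequality,

$$\int_B\Gamma_Fe^{-k}=\int\frac{2\pi}{u_\pi+R_\pi}\ge\frac1{R_\pi}.\qquad\square$$

### Proof of Corollaries 1 and 2

The intervals $(t_j/2,t_j)$ are disjoint, and $t_j/W(t_j)\le2\int_{t_j/2}^{t_j}ds/W(s)$. Hence convergence of the integral implies $S(1)<\infty$.

Under (5), $\psi$ is superlinear on every ray, so (C2) holds. Also $K_{2As}\subset AK_s$ for $s\ge1$, so $t_{j+1}\le2At_j$. Therefore $\int_1^\infty ds/W(s)\le2AS(1)$. Corollary 1 now follows from Theorem 1.

For Corollary 2, take $K_s=\{\theta:\psi_2(A\theta)\le s/(2A)\}$ for $s\ge2A$. On this set $\psi_1\le s$. The series of these sets is a constant multiple of the series of the second family, which is finite by Theorem 1. Lemma 2 therefore applies to the first family, and the proof of Theorem 1(a) goes through unchanged. $\square$

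### Proof of Theorem 3

*Part (b).* Let $n\ge n_1+4\kappa^2$, and allow $C_n$ to depend on $p$, $\kappa$ and $n$. By (9) and Lemma 3 with $H=1$, the risk of the MLE is at most $C_n$.

Suppose that the risk of $\delta$ is nowhere larger, and put $\Delta=|\delta-\hat\theta|_{\hat\theta}$. When $d(\hat\theta,\theta_i)\le\rho$, (10) gives $1+\Delta\le C\{1+\mathrm{KL}(\theta_i,\delta)\}$. Lemma 3 then yields

$$E_\theta\{(1+\Delta)e^{\kappa d(\theta,\hat\theta)}\}\le C_n.$$

Thus $v(\theta)=E_\theta(\delta-\hat\theta)$ exists on $\Theta$. As an expectation in an exponential family it is smooth, and $\operatorname{div}v=nE_\theta\{(\bar X-\mu)^T(\delta-\hat\theta)\}$. By (9), the Cauchy–Schwarz inequality, (10) and (1),

$$|v|_\theta^2\le E_\theta\Big(\frac{\Delta^2}{1+\Delta}\Big)E_\theta\{(1+\Delta)e^{\kappa d(\theta,\hat\theta)}\}\le C_nE_\theta\mathrm{KL}(\hat\theta,\delta)\le-\frac{C_n}{n}\operatorname{div}v.$$

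Hence $F=-nv/C_n$ has $\Gamma_F\ge0$, and Theorem 1(b) gives $v\equiv0$. The last inequality then forces $\delta=\hat\theta$ almost surely.

*Part (a).* Take $F$ and $g$ from Lemma 4, and define a field on $M$ by $f\{\mu(\theta)\}=JF/\det J$. The change of variables formula for the divergence gives $(\operatorname{div}f)\{\mu(\theta)\}=g/\det J$.

Let $m\ge n_1$ and $n\ge pm$. Let $Y_1,\dots,Y_p$ be the means of $p$ disjoint blocks of $m$ observations. With $T$ from (12), define

$$\delta=\hat\theta-\varepsilon T\,1\{\varepsilon|T|_{\hat\theta}\le1/\kappa\}.$$

Fix $\theta$. The construction commutes with linear changes of coordinates, so we may assume that $J(\theta)$ is the identity. Let $Y_0$ be an independent copy of $Y_1$, and put

$$Q=1+I_\theta(\bar X)+\sum_{i=0}^pI_\theta(Y_i).$$

By Lemma 3 and convexity of $I_\theta$, the parameters corresponding to $\bar X$ and to all points of the simplex lie within distance $2\kappa Q$ of $\theta$. By (9) and Lemma 4, there is $A_1=A_1(p,\kappa)$, independent of $m$ and $n$, such that

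$$|T|^2+|T|_{\hat\theta}^2\le g(\theta)e^{A_1Q},\qquad|Y_1-\mu|+|\bar X-\mu|_{\hat\theta,*}+V^2\le e^{A_1Q},\qquad\overline{\operatorname{div}f}\ge g(\theta)e^{-A_1Q}.$$

Now fix $m=n_1+\lceil2A_1(p+2)\rceil$. Since $\bar X=E(Y_1\mid\bar X)$, the inequalities of Hölder and Jensen and Lemma 3 give

$$Ee^{2A_1Q}\le e^{2A_1}E\exp\{2A_1(p+2)I_\theta(Y_1)\}\le C.$$

Up to sign, $V$ is the determinant with i.i.d. rows $(1,Y_i^T)$. Expanding its square gives $EV^2=(p+1)!\,m^{-p}$. Therefore

$$E(V^2e^{-A_1Q})\ge\frac{(EV^2)^2}{E(V^2e^{A_1Q})}\ge c.$$

Lemma 5 and the symmetry of $T$ now yield

$$E\{(\bar X-\mu)^TT\}=\frac{pm}{n}E\{(Y_1-\mu)^TT\}\ge\frac{c\,g(\theta)}n.$$

By (1), (10) and the bound $1\{\varepsilon|T|_{\hat\theta}>1/\kappa\}\le\kappa\varepsilon|T|_{\hat\theta}$, the risk of $\delta$ minus that of $\hat\theta$ is at most

$$-\varepsilon E\{(\bar X-\mu)^TT\}+\varepsilon^2E\{(2+\kappa|\bar X-\mu|_{\hat\theta,*})|T|_{\hat\theta}^2\}\le\Big(C\varepsilon^2-\frac{c\varepsilon}n\Big)g(\theta).$$

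The constants do not depend on $\theta$. With $\varepsilon=c/(2Cn)$, the right-hand side is negative everywhere. $\square$

### Proof of Lemma 1

Suppose that $w_t(\theta)<1$ and $\theta\notin K_t$. Let $s\theta$ be the point where the segment from $0$ to $\theta$ leaves $K_t$. By convexity,

$$\psi(s\theta)\le s\psi(\theta)\le s\theta^T\mu(\theta)\le t\,w_t(\theta)<t.$$

Hence $k(s\theta)=1$, and $k(\theta)\ge1/s\ge\|\theta\|_t$. If $k$ is a quadratic form, then $k(\theta)\ge\|\theta\|_t^2$. In all cases,

$$e^{-k(\theta)}\le e^{1-\|\theta\|_t}\quad\text{on }\{w_t<1\}.\tag{15}$$

Choose $e_1,\dots,e_p\in U_t$ with maximal absolute determinant, and use them as a basis. This multiplies $\mathcal E$ and $W$ by the same factor. By Cramer's rule, $U_t\subset[-1,1]^p$. Since $U_t$ contains every $\pm e_i$, (8) gives $W(t)\ge c_p$.

Almost everywhere, $\nabla w_t=Jv/t$ for some $v\in U_t$. Thus

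$$|\nabla h_t|_{\theta,*}^2\le16p\,t^{-2}\operatorname{tr}(J)\,1\{w_t\le1/2\}.$$

On $\{w_t\le1/2\}$ we have $|\mu_i|\le t/2$. Along a line parallel to $e_i$, the function $\mu_i$ increases with derivative $J_{ii}$. The integral of $J_{ii}1\{w_t\le1/2\}$ along that line is therefore at most $t$. Integrate over the other coordinates, using (15) and $\|\theta\|_t\ge\max_{j\ne i}|\theta_j|$. This gives $\mathcal E(h_t)\le C_p/t\le C_pW(t)/t$.

It remains to choose $\zeta_R$. Under (C1), the first paragraph shows that $\{w_t\le1/2\}\subset K_t$. Under (C2), this set is the preimage of a compact set under $\mu$. In both cases it is compact, and we take $\zeta_R=1$ near it.

Under (C3), take $\zeta_R=\min\{1,(2-d(0,\theta)/R)_+\}$, with $d$ the Riemannian distance, and use (15). Under (C4), replace $d(0,\theta)$ by $|\theta|$ and use the quadratic lower bound on $k$. In both cases the integral is $O(R^{-2})$. $\square$

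### Proof of Lemma 2

We construct a random polygonal path to infinity and integrate $\nabla h$ along it. By mollification, we may assume that $h$ is smooth.

*Step 1: radii.* For $s\le s'$, put $\alpha(s,s')=\max_{v\in U_{s'}}\|v\|_s$. As a function of $s'$, $\alpha$ is nondecreasing and $\alpha/s'$ is nonincreasing, so $\alpha$ is continuous. Moreover,

$$c_p\,\alpha(s,s')\,W(s)\le W(s')\le C_p\,\alpha(s,s')^p\,W(s).\tag{16}$$

The upper bound follows from (8). For the lower bound, let $v$ attain the maximum. Then $U_{s'}$ contains $U_s/2+[0,v/2]$, and hence at least $\alpha/2$ translates of $U_s/2$ with disjoint interiors.

If the sets $K_s$ were uniformly bounded, $S(t)$ would be infinite. Thus $\alpha(s,s')\to\infty$ as $s'\to\infty$. Put $s_0=t$, and let $s_{l+1}$ be the least $s'$ such that

$$8\le\alpha(s_l,s')\le\frac{s'}{2s_l}.\tag{17}$$

If the second inequality never holds, make one *final step* to an arbitrarily large $s_{l+1}$ satisfying the first, and stop. Write

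$$\alpha_l=\alpha(s_l,s_{l+1}),\qquad R_l=\frac{s_{l+1}}{\alpha_lW(s_l)}.$$

At a nonfinal step, one inequality in (17) is an equality. If $\alpha_l=8$, then (16) gives $R_l\le C_ps_{l+1}/W(s_{l+1})$. Otherwise, and also at a final step, $R_l\le2s_l/W(s_l)$.

At a nonfinal step, $s_l\ge t_j$ implies $s_{l+1}\ge t_{j+1}$. So each interval $[t_j,t_{j+1})$ contains at most one $s_l$, apart from the endpoint of a final step. For $s$ in this interval, $\alpha(t_j,s)>s/(2t_j)$, and (16) gives $s/W(s)\le C_pt_j/W(t_j)$. Consequently,

$$\sum_lR_l\le C_pS(t).\tag{18}$$

*Step 2: vertices.* Write $K^l=K_{s_l}$ and $U^l=U_{s_l}$, and let $o_l$ be the centroid of $K^l$. Put $z_0=0$. Choose $z_{l+1}\in K^{l+1}$ and a linear functional $\xi_l$ with $|\xi_l|\le\|\cdot\|_{s_l}$ and $\xi_l(z_{l+1})\ge\alpha_l/2$. With $\eta=1/\{8(p+1)\}$, define

$$B_l=\tfrac34z_l+\tfrac14o_l+\eta U^l.$$

By (8), $\operatorname{vol}B_l\ge\eta^pW(s_l)$ and

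$$B_l+\eta U^l\subset\tfrac34z_l+\tfrac14K^l\subset K^l\cap\big(z_l+\tfrac14U^l\big).\tag{19}$$

Thus $|\xi_l|\le1$ on $B_l$, while $\xi_l\ge\alpha_l/4\ge2$ on $B_{l+1}$.

The bodies $B_l$ eventually miss the support of $h$. If there is a final step, this holds once its endpoint is large enough. Otherwise, let $U^\infty=\bigcup_lU^l$. The body $B_{l+1}/2$ lies in $U^\infty/2$ and misses the interior of $U^l$. Every bounded part of $U^\infty/2$ lies in that interior for large $l$, so $B_l$ leaves every bounded set.

Let $Z_l$ be independent and uniform on $B_l$. Put $v_l=Z_{l+1}-Z_l\in U^{l+1}$ and $\gamma_l(r)=Z_l+rv_l$ for $0\le r\le1$. We have $k\le1$ along these segments.

*Step 3: occupation density.* For measurable $\Phi\ge0$,

$$E\int_0^1\Phi\{\gamma_l(r)\}\,dr\le\frac{C_p}{\alpha_lW(s_l)}\int\Phi\,d\theta.\tag{20}$$

Indeed, for $r\ge1/2$, the density of $\gamma_l(r)$ given $Z_l$ is at most $2^p/\operatorname{vol}B_{l+1}$, and (16) applies. For $r\le1/2$, its density at $\theta$ given $Z_{l+1}=y$ is at most $2^p/\operatorname{vol}B_l$. This density vanishes unless $|\xi_l(\theta)-r\xi_l(y)|\le1$, which confines $r$ to an interval of length at most $8/\alpha_l$.

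*Step 4: information along a segment.* Let $v\in U^{l+1}$ and $\sigma=(1-r)s_l+rs_{l+1}$. Since $(s_l/s_{l+1})v\in U^l$, (19) gives

$$\gamma_l(r)+\frac{\eta\sigma}{s_{l+1}}v\in(1-r)K^l+rK^{l+1}\subset\{\psi\le\sigma\}.$$

As $\psi$ is convex and nonnegative, $(\eta\sigma/s_{l+1})\,v^T\mu\{\gamma_l(r)\}\le\sigma$. Hence $w_{s_{l+1}}\le1/\eta$ along $\gamma_l$. In the same way, (19) gives $w_t\le1/\eta$ on $B_0$.

Define the weights

$$\omega_l=w_{s_{l+1}}^{1/2}\,1\{w_{s_{l+1}}\le1/\eta\}.$$

At each nonfinal step, $w_{s_{l+1}}\le w_{s_l}/2$. Therefore $\sum_l\omega_l\le C_p$ at every point.

The function $y(r)=v_l^T\mu\{\gamma_l(r)\}/s_{l+1}$ increases with derivative $v_l^TJv_l/s_{l+1}$, and $|y|\le w_{s_{l+1}}\le1/\eta$. Changing variables from $r$ to $y$ gives

$$\int_0^1\frac{v_l^TJ\{\gamma_l(r)\}v_l}{\omega_l\{\gamma_l(r)\}}\,dr\le s_{l+1}\int_{-1/\eta}^{1/\eta}|y|^{-1/2}\,dy\le C_ps_{l+1}.\tag{21}$$

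*Step 5: summation.* Apply the Cauchy–Schwarz inequality to $E\int_0^1v_l^T\nabla h\{\gamma_l(r)\}\,dr$. By (20), (21) and $k\le1$,

$$|Eh(Z_{l+1})-Eh(Z_l)|^2\le C_pR_l\int\omega_l\,|\nabla h|_{\theta,*}^2\,e^{-k}\,d\theta.$$

Take square roots, and sum over $l$ until $h(Z_l)$ vanishes. A second use of the Cauchy–Schwarz inequality, with (18) and $\sum_l\omega_l\le C_p$, gives $\{Eh(Z_0)\}^2\le C_pS(t)\mathcal E(h)$. Take $B=B_0$. $\square$

### Proof of Lemma 3

Put $v=\theta'-\theta$ and $y(s)=|v|_{\theta+sv}$. Then

$$d(\theta,\theta')\le\int_0^1y\,ds,\qquad\mathrm{KL}(\theta',\theta)=\int_0^1sy^2\,ds,$$

and (6) gives $|(1/y)'|\le\kappa/2$. Let $s_*=1/\{\kappa y(0)\}$. For $s\le s_*$, we have $y\le2/(\kappa s_*)$, which contributes at most $1$ to the length. For $s\ge s_*$, we have $1/y\le2\kappa s$, so $y\le2\kappa sy^2$. This proves the distance bound.

Next, $\nu$ gives no mass to a supporting hyperplane. Suppose otherwise, and let $Z=c_0-v^TX\ge0$ vanish on such a hyperplane. Then $\epsilon=P_{sv}(Z>0)\to0$ as $s\to\infty$. After scaling to $EZ^2=1$, Hölder's inequality gives $EZ\le\epsilon^{1/2}$ and $EZ^3\ge\epsilon^{-1/2}$. This contradicts (6).

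If $\bar X\notin M$, all observations lie in one supporting hyperplane. For $n\ge p+1$, one of them then lies in the affine hull of its predecessors, and that hull is $\nu$-null. This event has probability zero.

Finally, the likelihood ratio of $\theta$ to $\theta_i$ is $\exp\{nI_{\theta_i}(\bar X)-nI_\theta(\bar X)\}$. On the event $\Omega_i=\{d(\hat\theta,\theta_i)\le\rho\}$, we have $I_{\theta_i}(\bar X)\le C$ and $I_\theta(\bar X)\ge\{d(\theta,\theta_i)-2\}/(2\kappa)$. Therefore

$$E_\theta\{He^{(n-n_1)I_\theta(\bar X)};\Omega_i\}\le C^ne^{-n_1d(\theta,\theta_i)/(2\kappa)}E_{\theta_i}(H;\Omega_i).$$

Choose an integer $n_1\ge\max(p+1,2\kappa A_0)$, and sum over $i$ using (11). $\square$

### Proof of Lemma 4

We pass to the graph of neighbors, in the manner of Kanai (1986). Take smooth bumps that equal $1$ on $\{|\theta-\theta_i|_{\theta_i}\le2\rho\}$ and are supported in the concentric ellipsoid of radius $3\rho$. Normalize them to a partition of unity $\chi_i$, with $|\nabla\chi_i|_{\theta,*}\le C$. Only neighbors have overlapping supports. The masses $m_i=\int\chi_i$ are comparable to $\{\det J(\theta_i)\}^{-1/2}$, and hence comparable between neighbors.

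For neighbors $i,j$, let $Z_i,Z_j$ be independent with densities $\chi_i/m_i$ and $\chi_j/m_j$. Define $F_{ij}=-F_{ji}$ by requiring, for all continuous fields $\Phi$,

$$\int\Phi^TF_{ij}\,d\theta=E\int_0^1(Z_j-Z_i)^T\Phi\{(1-r)Z_i+rZ_j\}\,dr.$$

Splitting the integral at $r=1/2$ shows that $F_{ij}$ is smooth and that $|F_{ij}|_\theta\le C/m_i$. It is supported within distance $C$ of $\theta_i$, and $\operatorname{div}F_{ij}=\chi_i/m_i-\chi_j/m_j$.

Theorem 1(a) provides a smooth $F_0$ with $\operatorname{div}F_0>|F_0|_\theta^2/2$. Put

$$a_i=\int\chi_i\operatorname{div}F_0>0,\qquad G_{ij}=\int F_0^T(\chi_i\nabla\chi_j-\chi_j\nabla\chi_i).$$

Integration by parts gives $\sum_jG_{ij}=a_i$, and the Cauchy–Schwarz inequality gives $G_{ij}^2\le Cm_i(a_i+a_j)$. Applying (7) to a bump equal to $1$ on the support of $\chi_i$ gives $a_i\le Cm_i$.

For neighbors, put $\Pi_{ij}=c\min(m_i,m_j)/m_i$. With $c$ small, diagonal entries complete $\Pi$ to a stochastic matrix. Define

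$$g_i=\sum_{l\ge0}2^{-l-1}\sum_j(\Pi^l)_{ij}\frac{a_j}{m_j},\qquad\text{so that}\qquad 2g_i=\frac{a_i}{m_i}+\sum_j\Pi_{ij}g_j.$$

Then $a_i/(2m_i)\le g_i\le C$, and $g_j\le Cg_i$ for neighbors. The antisymmetric array $G'_{ij}=G_{ij}+m_i\Pi_{ij}(g_j-g_i)$ satisfies

$$\sum_jG'_{ij}=m_ig_i,\qquad(G'_{ij})^2\le Cm_i^2g_i.$$

The locally finite sum $F=\frac12\sum_{i,j}G'_{ij}F_{ij}$ has divergence $g=\sum_ig_i\chi_i>0$, and $|F|_\theta^2\le Cg$. Comparing the $g_i$ along chains of neighbors gives the last assertion. $\square$

### Proof of Lemma 5

Since $Y_0$ is independent of $T$, the left-hand side equals $E\{(Y_1-Y_0)^TT\}=E(VN^T\bar f)$.

When $V\ne0$, the full simplex has volume $|V|/p!$. Its face opposite $Y_0$ has area $|N|/(p-1)!$ and outward direction $\operatorname{sign}(V)N$. Let $\Phi_i$ be the outward flux of $f$ through the face opposite $Y_i$. Then $VN^T\bar f=(p-1)!\,|V|\Phi_0$.

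By exchangeability, all $E(|V|\Phi_i)$ are equal. By the divergence theorem, $\sum_i\Phi_i=|V|\,\overline{\operatorname{div}f}/p!$. Averaging over the $p+1$ faces proves the identity. $\square$
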